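# The Sampling Threshold for Matrix Completion on Algebraic Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix whose columns lie on an algebraic variety becomes low-rank when each column is replaced by its monomials, and one can try to complete it by minimizing this lifted rank. It has been conjectured that this succeeds as soon as each column reveals more monomials than the lifted rank. Existing guarantees require extra entries, as well as copies of every observation pattern. This paper proves the conjecture for every variety placed generically in sufficiently many coordinates. It also proves it in any number of coordinates when projection onto the observed coordinates preserves the lifted rank, which covers unions of four or more generic subspaces under the homogeneous quadratic lifting. In both cases the number of columns needed is nearly linear in the number of rows.

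## 1 Introduction

### 1.1 Variety Matrix Completion (VMC)

Low-rank matrix completion [4] recovers missing entries from linear relations among the rows of a data matrix. Many data sets satisfy nonlinear relations instead. Points on a union of subspaces, or outputs of a polynomial generative model, can form a full-rank matrix although each point has few degrees of freedom.

Ongie, Willett, Nowak and Balzano [1] proposed a common treatment of such models. Let $\phi(x)$ list the monomials of $x$ of degree $p$, or of degree at most $p$. Given some entries of a $d\times s$ matrix $X$, Variety Matrix Completion (VMC) solves

$$\min_{X'}\ \operatorname{rank}\,[\phi(x_1')\ \cdots\ \phi(x_s')]\quad\text{subject to } X' \text{ having the observed entries.}\tag{1}$$

The program is told neither the type of the model nor its dimension. Its relaxations underlie the kernel imputation methods of [1, 2].

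### 1.2 The Counting Conjecture

Suppose that the lifted data have rank $R$. A column with $m$ observed entries reveals the $M(m)$ monomials in those entries. Comparing the revealed monomials with the degrees of freedom of a rank-$R$ matrix gives the heuristic condition [1]

$$s\,\big(M(m)-R\big)\ \ge\ R\,\big(M(d)-R\big).\tag{2}$$

It suggests that, with enough columns, completion becomes possible exactly when

$$M(m)>R.\tag{3}$$

Fan, Zhang and Udell [2] arrive at the same condition by another count. The conjecture and two obstacles to proving it are discussed in [3, §3.1]. The revealed monomials form a highly structured pattern, and the lifted column space is not a generic subspace.

### 1.3 Related Work

The closest result is due to Ongie, Pimentel-Alarcón, Balzano, Willett and Nowak [3]. They study the relaxation of (1) in which the completed lifted columns may be arbitrary symmetric tensors. They show that (3) can be insufficient for this relaxation, and they give sufficient conditions under genericity hypotheses. For $K\ge4$ generic subspaces of dimension $r$ and $p=2$, they require $\lceil\sqrt{Kr(r+1)}\rceil+2$ entries per column. Their sampling model has several columns for each of the $\binom dm$ patterns.

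The linear case $p=1$ is treated in [5, 6]. For unions of subspaces there are also results that use knowledge of the model class [7, 8]. These do not compare $X$ with all the competitors admitted by (1).

### 1.4 The Role of Local Tests

As in [5, 6], we replace a completion by its column space, which each observed column then tests through a coordinate projection. For linear subspaces, Tsakiris [6] gives a criterion under which membership in such projections implies membership in the subspace. We need nonlinear counterparts, in the quantitative form familiar from the testing of polynomials [9]. We show that a model which alters $k$ rows of the true one fails a random test with probability at least a multiple of $k/d$. Such models have only $O(k)$ parameters, so a count of polynomial patterns, as used in [11], excludes all of them at once.

### 1.5 Contributions

1. Condition (3) is the exact threshold for every variety and every degree $p$, given sufficiently many generic coordinates (Proposition 1, Theorem 1).
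2. It is the exact threshold in every ambient dimension when projection preserves the lifted rank (Theorem 2). This includes full-rank matrices drawn from unions of subspaces (Theorem 3).
3. For a fixed model, $\Theta(d\log d)$ columns are necessary and sufficient at the threshold. The order $d^p$ predicted by (2) is therefore not needed when $p\ge2$.

The results are stated in §2. After the background in §3, the tests are developed in §4 and compared with earlier work in §5. Proofs are in §6.

## 2 Main Results

### 2.1 Notation

Write $[d]=\{1,\dots,d\}$ and fix $p\ge1$. We treat two liftings together.

- The *homogeneous* lifting has $\bar x=x$ and $M(k)=\binom{k+p-1}{p}$.
- The *affine* lifting has $\bar x=(1,x)$, with leading index $0$, and $M(k)=\binom{k+p}{p}$.

In both cases the *lift* of $x$ is $\phi(x)=\bar x^{\otimes p}$. The *lifted rank* of a matrix is the dimension spanned by the lifts of its columns.

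For $\omega\subset[d]$, let $x_\omega$ be the restriction of $x$ to $\omega$. For a tensor, the same subscript keeps the entries whose indices all lie in $\omega$, or in $\omega\cup\{0\}$ in the affine case. Thus $\phi(x)_\omega=\phi(x_\omega)$. The image of a subspace $S$ under this restriction is $S_\omega$. A *pattern* is a subset of $[d]$ of size $m$, where $m<d$.

### 2.2 The Data Model

Let $\mu$ be a finite mixture of probability measures $\mu_a$ on $\mathbb R^n$, with every weight at least $w>0$. Each $\mu_a$ is supported on an irreducible variety $Z_a\subset\mathbb C^n$ of positive dimension and gives mass zero to its proper subvarieties. The image of a Gaussian under a nonconstant polynomial map is an example.

The columns of $X$ are

$$x_j=Az_j,\qquad z_j\sim\mu,\qquad j\in[s],$$

where $A\in\mathbb R^{d\times n}$. Column $j$ is observed on a uniformly random pattern $\omega_j$. All the $z_j$ and $\omega_j$ are independent. Our statements hold for Lebesgue-almost every $A$. We allow $n\ge d$, so $X$ may have full rank.

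Let $R_k$ be the largest value of $\dim\operatorname{span}\{\phi(Bz):z\in\operatorname{supp}\mu\}$ over $B\in\mathbb R^{k\times n}$. It is attained for almost every $B$, is nondecreasing in $k$, and is constant for $k\ge n$. Put

$$S=\operatorname{span}\{\phi(Az):z\in\operatorname{supp}\mu\},\qquad R=R_d,\qquad \ell=\min\{k:M(k)>R\}.$$

For almost every $A$ we have $\dim S_\omega=R_{|\omega|}$ for all $\omega\subset[d]$, and every row of $A$ is nonconstant on every $Z_a$. We assume both properties throughout.

**Definition 1.** $X$ is *identified* if it is the only real matrix of lifted rank at most $R$ that has the observed entries.

An identified $X$ is the unique solution of (1).

### 2.3 The Threshold

We first record two elementary obstructions.

**Proposition 1.** $X$ is not the unique solution of (1) in either of the following cases:

1. $X\ne0$ has lifted rank $R$, and $M(m)\le R$.
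2. Some nonzero row of $X$ has no observed entry.

Each new column raises the lifted rank with probability at least $w$ until it reaches $R$, so the first case applies once $s$ is large. For fixed $m$ and $\varepsilon>0$, the coupon collector bound shows that the second occurs with probability tending to one when $s\le(1-\varepsilon)(d/m)\log d$. Our first theorem matches both obstructions.

**Theorem 1.** For every $\mu$ and $p$ there are constants $d_0$ and $C$ with the following property. Suppose that

$$d\ge d_0,\qquad M(m)>R,\qquad s\ge C\,d\log d.$$

Then, for almost every $A$, the matrix $X$ is identified with probability at least $1-1/d$.

When restriction to a pattern preserves the lifted rank, no lower bound on $d$ is needed and the dependence on the model is explicit.

**Theorem 2.** There is an absolute constant $C$ with the following property. Suppose that

$$R_m=R<M(m),\qquad s\ge C\,\frac{Rd}{w}\log\frac{pRd}{w}.$$

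Then, for almost every $A$, the matrix $X$ is identified with probability at least $1-1/d$.

Raising the degree of the lifting brings the threshold down to one more than the dimension of the model.

**Corollary 1.** Let $r=\max_a\dim Z_a$. Use the affine lifting with $p\ge(r+1)\sum_a\deg Z_a$. For large $d$ and almost every $A$, $O(d\log d)$ columns with $r+1$ entries each identify $X$ with probability at least $1-1/d$.

**Example 1.** Let $z=(t,t^2,t^3)$ with $t$ Gaussian, and use the affine lifting. Then $R=3p+1$, and the thresholds for $p=1,2,3,4$ are $\ell=4,3,3,2$. For $p=4$ we have $R_2=12<13=R$, so Theorem 2 does not apply with $m=2$. Theorem 1 still shows that two entries per column identify this rank-three matrix when $d$ is large.

### 2.4 Unions of Subspaces

Let $\mu$ be the uniform mixture of standard Gaussians on $K$ disjoint coordinate blocks of size $r$. The columns of $X$ then lie on $K$ generic $r$-dimensional subspaces of $\mathbb R^d$. Use the homogeneous lifting and put $h=M(r)$.

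**Theorem 3.** Suppose that one of the following holds:

1. $p=2$, $K\ge4$ and $m(m+1)>Kr(r+1)$.
2. $p$ is arbitrary and $M(m)\ge(K+h)h$.

Then $R_m=R=Kh$ for every $d>m$. Consequently, for almost every $A$, $O(K^2hd\log(pKhd))$ columns identify $X$ with probability at least $1-1/d$.

The first condition is exactly (3). For fixed $r$ and $p\ge3$ and all large $K$, the second holds at $m=\ell+1$, because $M(\ell+1)-M(\ell)\ge\ell+1\ge h^2$.

**Example 2.** Take $K=20$, $r=5$, $d=100$ and $p=2$. The data span $\mathbb R^{100}$ and $R=300$. Since $M(24)=300$, observing 24 entries per column does not suffice, while 25 does. The guarantee of [3] uses 27 entries and all $\binom{100}{27}>10^{24}$ patterns. The factor $Rd/w$ in Theorem 2 equals $6\cdot10^5$.

### 2.5 Designing the Patterns

If the patterns can be chosen, a short list suffices.

**Proposition 2.** Suppose that $R_m=R<M(m)$. Consider the $2(d-m)+1$ patterns

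$$[m],\qquad([m]\setminus\{1\})\cup\{i\},\qquad([m]\setminus\{2\})\cup\{i\}\qquad(m<i\le d).$$

For almost every $A$, the following holds almost surely. If every column is observed on some pattern, and the lifts of the columns observed on each listed pattern span $S$, then $X$ is identified.

When $\mu$ has one component, $R$ columns per listed pattern suffice almost surely. This is fewer than $2Rd$ columns in total.

### 2.6 Regimes

**Ambient dimension.** The proof of Theorem 1 gives $d_0=n(4\ell p^R)^{R+1}$ with $R=R_n$, so that theorem is asymptotic. Theorems 2 and 3 are the ones that apply to full-rank matrices. We do not determine the threshold when both $R_\ell<R$ and $d<d_0$.

**Genericity.** Some assumption on $A$ is needed. If the data lie on the first coordinate axis, a column whose first entry is missing cannot be recovered.

**Computation.** The results concern exact solutions of (1) on noiseless data. They do not supply an efficient solver.

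## 3 Preliminaries

### 3.1 Algebraic Sets

Algebraic sets are taken over $\mathbb C$. The *total degree* of such a set is the sum of the degrees of its irreducible components. We use the following standard facts.

- **Bézout bounds [12].** A subset of $\mathbb C^N$ defined by polynomials of degree at most $p$ has total degree at most $p^N$. Intersecting with an affine hyperplane does not increase total degree.
- **Hilbert function [13].** On an irreducible variety of dimension $r$ and degree $\kappa$, the polynomials of degree at most $p$ span a space of dimension at most $\kappa\binom{p+r}{r}$.
- **Chevalley's theorem [17].** The polynomial image of an algebraic set is constructible. That is, membership in it is determined by which members of a finite list of polynomials vanish.

A constructible subset of $Z_a$ either lies in a proper subvariety or contains the complement of one. It therefore has $\mu_a$-measure zero or one.

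We also use two properties of lifts.

- **(L1)** If $\phi(y)=\phi(y')$, $y_\omega=y'_\omega$ and $\phi(y)_\omega\ne0$, then $y=y'$.
- **(L2)** Call a symmetric tensor *simple* if its flattening along the first index has rank at most one. A real simple tensor whose restriction to $\omega$ is $\phi(x)_\omega\neq0$, with $x$ real, equals $\phi(y)$ for a real $y$ with $y_\omega=x_\omega$.

For (L1), the vectors $\bar y,\bar y'$ are proportional and share a nonzero entry. For (L2), the tensor has the form $c\,v^{\otimes p}$. Rescaling $v$ to agree with $\bar x$ on the retained indices makes $c=1$.

### 3.2 Zero Patterns and Sampling

Over any field, $k$ polynomials of degree at most $L$ in $N$ variables have at most $\binom{kL+N}{N}\le(kL+1)^N$ zero patterns [14].

Suppose that a family of events has at most $\Pi$ traces on any $2s$ points, and that $s\ge8/\varepsilon$. Then $s$ independent samples miss some event of probability at least $\varepsilon$ with probability at most $2\Pi\,2^{-\varepsilon s/2}$ [15]. Our families are semialgebraic, so the measurability conditions of that theorem hold.

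**Lemma 1.** Let $d\ge3$, $N,L\ge1$ and $0<c\le1$. For each nonempty $T\subset[d]$, let $\mathcal E_T$ be a family of events with at most $N|T|$ real or complex parameters. Suppose that membership of any given sample is determined by the zero pattern of at most $L$ polynomials of degree at most $L$ in the parameters. If

$$s\ge C_0\frac{Nd}{c}\log\frac{LNd}{c},$$

with $C_0$ an absolute constant, then the following holds with probability at least $1-1/d$. For every $T$, every event of $\mathcal E_T$ of probability at least $c|T|/d$ contains a sample.

*Proof.* There are at most $d^k$ sets $T$ of size $k$. By the two bounds above, the failure probability is at most $2\sum_{k\ge1}\beta^k$, where

$$\beta=d\,(2sL^2+1)^N\,2^{-cs/(2d)}.$$

For $C_0$ large enough, the hypothesis gives $s\ge 8d/c$ and $\beta\le1/(4d)$. ∎

## 4 VMC via Local Tests

In this section we assume $M(m)>R$.

**Completions as subspaces.** A *candidate* is a subspace $S'=\operatorname{span}\{\phi(\theta_1),\dots,\phi(\theta_R)\}$ with $\theta_t\in\mathbb R^d$. The generators need not be independent. Its *point set* is

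$$V'=\{y\in\mathbb C^d:\phi(y)\in S'\otimes\mathbb C\}.$$

The true space $S$ is a candidate.

**Lemma 2.** If the lifts of complex vectors $\theta_1,\dots,\theta_R$ span $S'\otimes\mathbb C$, then $V'\subset\operatorname{span}\{\theta_t\}$. Moreover, $V'$ has dimension less than $m$ and total degree at most $p^R$.

The point set of $S$ has positive dimension, so Lemma 2 forces $m\ge2$ and $d\ge3$.

**Definition 2.** A candidate $S'$ *rejects* an observation $(x,\omega)$ if no $y\in V'$ has $y_\omega=x_\omega$. It *visibly rejects* the observation if one of the following holds:

- $\phi(x)_\omega\notin S'_\omega$.
- $\phi(x)_\omega\in S'_\omega$ and $\dim S'_\omega=R$, and the unique tensor in $S'$ extending $\phi(x)_\omega$ is not simple.

Visible rejection implies rejection, and it can be decided by linear algebra. The lifted columns of any completion of lifted rank at most $R$ span a candidate that rejects none of the observations. Our aim is to show that $S$ is the only such candidate.

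**Two patterns determine a coordinate.** A single pattern constrains a missing coordinate by polynomial equations, which may have several roots. A second pattern removes the false ones.

**Lemma 3.** Fix $z\in\mathbb R^n$. For almost every $A$, the following holds for all distinct patterns $\omega_1,\omega_2$, all $i\in\omega_1\cap\omega_2$ and all $\tau\in\mathbb R$. If

$$\phi(Az+\tau e_i)_{\omega_k}\in S_{\omega_k}\qquad(k=1,2),$$

then $\tau=0$.

Fix $z^*_1,\dots,z^*_R\in\operatorname{supp}\mu$ such that the lifts of $b_t^*=Az_t^*$ form a basis of $S$ for almost every $A$. Points that work for one $A$ attaining $R_d$ have this property. Lemma 3 leads to the estimate behind Theorem 2.

**Proposition 3.** Suppose that $R_m=R$. For almost every $A$ and every candidate $S'\ne S$, there is a nonempty $T\subset[d]$ such that:

1. $S'$ is spanned by the lifts of real vectors $\theta_t$ that agree with $b_t^*$ outside $T$.
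2. $S'$ visibly rejects a random observation with probability at least $w|T|/(3d)$.

**Many matches force a long agreement.** When $R_m<R$, the space $S'_\omega$ may strictly contain $S_\omega$, and Lemma 3 no longer constrains $V'$. We use dimension instead. The next lemma is a version for algebraic sets of a pruning argument from list decoding [10].

**Lemma 4.** Let $W\subset\mathbb C^d$ be an algebraic set of dimension less than $k$ and total degree at most $\Delta$. Let $x\in\mathbb C^d$ and $U\subset[d]$, with $|U|\ge2k$. Suppose that each point of $W$ agrees with $x$ in at most $\alpha$ coordinates of $U$. Then the fraction of $k$-subsets of $U$ on which some point of $W$ agrees with $x$ is at most $2k\Delta\alpha/|U|$.

**Proposition 4.** Fix $\mu$, $p$ and $m$ with $M(m)>R_n$. There are $d_0$ and $c>0$ such that the following holds for $d\ge d_0$ and almost every $A$. For every candidate $S'\ne S$ there is a nonempty $T\subset[d]$ such that:

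1. $S'\otimes\mathbb C$ is spanned by the lifts of $R$ vectors in $A\mathbb C^n+\operatorname{span}\{e_i:i\in T\}$.
2. $S'$ rejects a random observation with probability at least $c|T|/d$.

## 5 Comments on Earlier Work

Our results are consistent with the counterexamples in [3], which concern the relaxation to arbitrary subspaces of tensors. The smallest case shows the difference.

**Example 3.** Take two generic lines through the origin, the homogeneous quadratic lifting, and $m=2$. Then $R_2=R=2<3=M(2)$. Each pattern imposes one linear equation on symmetric $d\times d$ matrices, so the matrices satisfying all of them form a space of dimension at least $d$. For $d\ge3$, a generic plane in this space differs from $S$ but has the same restriction to every pattern. The relaxation therefore fails with any number of columns. By Theorem 2, program (1) succeeds with $O(d\log d)$ columns.

The same distinction explains why (2) overestimates the number of columns. An arbitrary $R$-dimensional space of symmetric tensors has $R(M(d)-R)$ parameters, whereas a candidate has at most $Rd$. The relaxation does need order $d^p$ columns for fixed $m$, since it must observe every monomial at least once.

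For $p=1$, Theorem 2 gives $O(rd\log d)$ columns with $r+1$ entries each for a generic subspace of dimension $r$. At least $r(d-r)$ are necessary [5, 6]. Hence the factor $Rd$ cannot be improved in general.

## 6 Proofs

We prove the statements of §4 first and then deduce those of §2.

### 6.1 Proofs for §4

**Proof of Lemma 2.** Let $\lambda$ be a linear form vanishing on every $\theta_t$. The polynomial $\lambda(y)^p$ is a linear function of $\phi(y)$, so it vanishes on $V'$. This proves the inclusion.

Inside this span, of dimension at most $R$, the set $V'$ is defined by polynomials of degree at most $p$. The Bézout bound gives total degree at most $p^R$.

For every pattern $\omega$ we have $\dim S'_\omega\le R<M(m)$. So a nonzero polynomial in the coordinates $\omega$ vanishes on $V'$. No $m$ coordinates are algebraically independent on any component of $V'$, and hence $\dim V'<m$. ∎

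**Proof of Lemma 3.** Fix $\omega_1,\omega_2,i$. Write $A=Q^{-1}A_0$, where $Q$ is invertible with columns $v_1,\dots,v_d$. The conclusion is a semialgebraic condition on $A$. By Fubini's theorem, it suffices to prove it for each $A_0$ and almost every $Q$. We may thus regard $Y=A_0(\operatorname{supp}\mu)$ and $x=A_0z$ as fixed, and choose the basis $v_1,\dots,v_d$ in which coordinates are read.

Consider the polynomials that are linear functions of $\phi$ and are invariant under translation along every $v_u$ with $u\notin\omega_k$. They form a space of dimension $M(m)$. Vanishing on $Y$ imposes at most $R$ conditions, so this space contains a nonzero $f_k$ that vanishes on $Y$. We choose $f_k$ using only the vectors $v_u$ with $u\notin\omega_k$. The hypothesis of the lemma implies

$$f_1(x+\tau v_i)=f_2(x+\tau v_i)=0.\tag{4}$$

Pick $u\in\omega_1\setminus\omega_2$. The polynomial $f_1$ was chosen without reference to $v_u$. Each of its finitely many irreducible factors is invariant only along a proper subspace of directions. So, for almost every $v_u$, none of them is invariant along $v_u$. On the other hand, $f_2$ is invariant along $v_u$, and hence so is each of its factors. Therefore $f_1,f_2$ are coprime, and $W=\{f_1=f_2=0\}$ has dimension at most $d-2$.

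The set $\{\lambda(y-x):y\in W,\ \lambda\in\mathbb C\}$ has dimension at most $d-1$, and it was defined without reference to $v_i$. Almost every real $v_i$ lies outside it. For such $v_i$, equation (4) forces $\tau=0$. ∎

**Proof of Proposition 3.** Take $A$ such that the lifts of the $b_t^*$ form a basis of $S$ and Lemma 3 holds for $z_1^*,\dots,z_R^*$. Call a pattern $\omega$ *good* if $S'$ visibly rejects no $(Az,\omega)$ with $z\in\operatorname{supp}\mu$, and *bad* otherwise. Let $\delta$ be the fraction of bad patterns.

If $S_\omega\subset S'_\omega$, then $R=\dim S_\omega\le\dim S'_\omega\le\dim S'\le R$. In that case

$$S'_\omega=S_\omega,\quad\text{and restriction to }\omega\text{ is injective on }S'.\tag{5}$$

In particular, (5) holds for every good pattern.

*Step 1: bad patterns are detected.* Let $\omega$ be bad. If $S_\omega\not\subset S'_\omega$, take a linear functional that vanishes on $S'_\omega$ but not on $S_\omega$, and apply it to $\phi(Az)_\omega$. Otherwise (5) holds, and the extension of $\phi(Az)_\omega$ to $S'$ depends linearly on $\phi(Az)_\omega$. Take a $2\times2$ minor of its flattening that is nonzero for some $z\in\operatorname{supp}\mu$.

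In both cases we obtain a polynomial in $z$ that is not identically zero on some $Z_a$, and whose nonvanishing on $\operatorname{supp}\mu$ implies visible rejection. It is nonzero with probability at least $w$. So $S'$ visibly rejects a random observation with probability at least $w\delta$.

*Step 2: choice of $T$.* Choose a pattern $\omega$ uniformly, and then distinct $u_1,u_2\in\omega$ uniformly. For $i\notin\omega$ put $\omega_k^i=(\omega\setminus\{u_k\})\cup\{i\}$. If $\omega$ is bad, let $T=[d]$. Otherwise let

$$T=\{i\notin\omega:\ \omega_1^i\text{ or }\omega_2^i\text{ is bad}\}.$$

For uniform $i\notin\omega$, each $\omega_k^i$ is a uniform pattern. Hence $\mathbb E|T|\le\delta d+2\delta(d-m)$. Fix a choice with $|T|\le3\delta d$. Together with Step 1, this gives the second assertion.

*Step 3: the generators.* If $T=[d]$, the first assertion is the definition of a candidate. Otherwise $\omega$ is good. The tensors $\phi(b_t^*)_\omega$ are independent, because $R_m=R$. By goodness and (L2), there are real $\theta_t\in V'$ that agree with $b_t^*$ on $\omega$. Their lifts are independent and therefore span $S'$.

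Let $i\notin T\cup\omega$. On $\omega\cup\{i\}$ the vector $\theta_t$ equals $b_t^*+\tau e_i$ for some $\tau$. Both $\omega_1^i$ and $\omega_2^i$ are good, so (5) gives

$$\phi(b_t^*+\tau e_i)_{\omega_k^i}=\phi(\theta_t)_{\omega_k^i}\in S_{\omega_k^i}\qquad(k=1,2).$$

Lemma 3 yields $\tau=0$. Thus $\theta_t$ agrees with $b_t^*$ outside $T$. Finally, $T=\emptyset$ would give $S'=S$. ∎

**Proof of Lemma 4.** Draw $i_1,\dots,i_k$ from $U$ without replacement. Let $H_i=\{y:y_i=x_i\}$ and $W_t=W\cap H_{i_1}\cap\dots\cap H_{i_t}$.

By the Bézout bounds, $W_t$ has at most $\Delta$ components. Each contains a point of $W$, so it lies in $H_i$ for at most $\alpha$ indices $i\in U$. The next hyperplane therefore contains a component with conditional probability at most $\Delta\alpha/(|U|-t)\le2\Delta\alpha/|U|$.

If this never happens, the dimension drops at each step until the set is empty. Since $\dim W<k$, we then have $W_k=\emptyset$. A union bound over the $k$ steps finishes the proof. ∎

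**Proof of Proposition 4.** Put $R=R_n$ and

$$\Delta=p^R,\qquad\gamma=\frac1{4m\Delta},\qquad\rho=\frac{\gamma^R}{2},\qquad\delta_0=\frac{\rho^m}{2},\qquad d_0=\frac{n}{\gamma^{R+1}},\qquad c=w\delta_0.$$

In this proof, call a pattern $\omega$ *good* if $S'$ rejects $(Az,\omega)$ with $\mu$-probability zero. Let $\delta$ be the fraction of bad patterns. The rejected $z$ form a constructible set, so on a bad pattern they have probability at least $w$. It thus suffices to find a nonempty $T$ that satisfies the first assertion and

$$\delta\ge\delta_0|T|/d.\tag{6}$$

If $\delta\ge\delta_0$, take $T=[d]$. From now on assume $\delta<\delta_0$.

*Step 1: reference points.* For $\mu$-almost every $z$, the point $b=Az$ has two properties:

- (a) On every good pattern, $b$ agrees with some point of $V'$.
- (b) No component of $V'$ lies in a hyperplane $\{y:y_i=b_i\}$.

Property (a) is the definition of a good pattern. Property (b) excludes finitely many values of each coordinate, and each row of $A$ is nonconstant on each $Z_a$. The lifts of a set of full measure span $S$. So we can choose $b_1,\dots,b_R$ with both properties whose lifts form a basis of $S$.

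*Step 2: a common agreement set.* We construct $[d]=U_0\supset U_1\supset\dots\supset U_R$ and $\theta_t\in V'$ such that $|U_t|\ge\gamma^td$ and $\theta_t$ agrees with $b_t$ on $U_t$.

Given $U_{t-1}$, we have $|U_{t-1}|\ge\gamma^Rd\ge2m$. Its $m$-subsets make up a fraction at least $\rho^m$ of all patterns, so at least half of them are good. Let $\alpha$ be the largest agreement of a point of $V'$ with $b_t$ inside $U_{t-1}$. Property (a) and Lemmas 2 and 4 give

$$\frac12\le\frac{2m\Delta\alpha}{|U_{t-1}|}.$$

Thus $\alpha\ge\gamma|U_{t-1}|$, which provides $\theta_t$ and $U_t$.

Put $B=U_R$, so that $|B|\ge\gamma^Rd\ge4m\Delta n$. Let $J\subset B$ have size $n$. The tensors $\phi(\theta_t)_J=\phi(b_t)_J$ are independent, because $\dim S_J=R$. Hence the $\phi(\theta_t)$ form a basis of $S'\otimes\mathbb C$, and restriction to $J$ is injective on that space. By (L1),

$$\text{any }y\in V'\text{ that agrees with }b_t\text{ in }n\text{ coordinates of }B\text{ equals }\theta_t.\tag{7}$$

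*Step 3: each altered row spoils many patterns.* Let $T$ be the set of indices $i$ with $(\theta_t)_i\ne(b_t)_i$ for some $t$. It is disjoint from $B$ and satisfies the first assertion. It is nonempty because $S'\ne S$.

Fix $i\in T$ and a corresponding $t$, and put $W=V'\cap\{y:y_i=(b_t)_i\}$. By (b) and Lemma 2, this set has dimension less than $m-1$ and total degree at most $\Delta$. It does not contain $\theta_t$. By (7), each of its points agrees with $b_t$ in fewer than $n$ coordinates of $B$.

Apply Lemma 4 with $k=m-1$. The fraction of $(m-1)$-subsets $\omega'\subset B$ on which some point of $W$ agrees with $b_t$ is at most $2m\Delta n/|B|\le1/2$. For every other $\omega'$, the pattern $\omega'\cup\{i\}$ is bad by (a). Different indices $i\in T$ give different patterns, so

$$\delta\ \ge\ \frac{|T|}{2}\cdot\frac{\binom{|B|}{m-1}}{\binom dm}\ \ge\ \frac{|T|}{2}\cdot\frac md\,\rho^{m-1}\ \ge\ \delta_0\frac{|T|}{d}.$$

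This is (6). ∎

### 6.2 Proofs for §2

**Proof of Proposition 1.** In the first case, take a generic $m$-dimensional subspace $E\subset\mathbb R^d$. It projects isomorphically onto every pattern and misses a given nonzero column of $X$. Completing every column inside $E$ gives a matrix $X'\ne X$ of lifted rank at most $M(m)\le R$.

In the second case, replace the unobserved row by zero. This acts linearly on the lifted columns, so it does not increase the lifted rank. ∎

**Proof of Theorem 2.** For nonempty $T$, let $\mathcal E_T$ consist of the visible rejection events of the candidates in the first assertion of Proposition 3. The parameters are the $R|T|$ entries of $\theta_1,\dots,\theta_R$ in the rows $T$.

Fix an observation $(x,\omega)$, and let $G$ be the matrix with columns $\phi(\theta_t)$. The ranks of $G_\omega$ and $[G_\omega\ \ \phi(x)_\omega]$ are determined by the vanishing of the sums of squares of their minors of each size. This uses $2R+1$ polynomials of degree at most $2pR$.

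When both ranks equal $R$, the extension of $\phi(x)_\omega$ is a nonzero multiple of

$$G\,\operatorname{adj}(G_\omega^\top G_\omega)\,G_\omega^\top\phi(x)_\omega.$$

Its entries have degree at most $2pR$. It is simple exactly when the sum of squares of the $2\times2$ minors of its flattening vanishes. This is one more polynomial, of degree at most $8pR$.

Apply Lemma 1 with $N=R$, $L=8pR$ and $c=w/3$. By Proposition 3, with probability at least $1-1/d$, every candidate other than $S$ rejects some observation.

On this event, the lifted columns of any completion $X'$ of lifted rank at most $R$ span $S$. Restriction to $\omega_j$ is injective on $S$, so $\phi(x_j')=\phi(x_j)$. If $\phi(x_j)_{\omega_j}\ne0$, then (L1) gives $x_j'=x_j$. Otherwise both lifts vanish and both columns are zero. ∎

**Proof of Theorem 1.** Take $d\ge n$, so that $R=R_n$ and $\ell$ do not depend on $d$. We may assume $m=\ell$, by keeping a random $\ell$-subset of each pattern.

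Consider a candidate as in the first assertion of Proposition 4, and let $\Theta\in\mathbb C^{d\times R}$ contain the $R$ vectors given there. Then $\Theta$ depends linearly on $Rn+R|T|$ parameters. By Lemma 2,

$$V'=\Theta Z',\qquad Z'=\{\xi\in\mathbb C^R:\phi(\Theta\xi)\in S'\otimes\mathbb C\}.$$

The set $Z'$ is defined by $N_0=\binom{R+p}{p}$ polynomials of degree at most $p$. Treat their $N_0^2$ coefficients as further free parameters. Let $\mathcal E_T$ be the resulting family of events

$$\{(x,\omega):\text{ no }\xi\in Z'\text{ satisfies }\Theta_\omega\xi=x_\omega\}.$$

It contains the rejection event of every such candidate. It has at most $N|T|$ parameters, where $N=Rn+R+N_0^2$.

The existence of $\xi$ is a condition on $\Theta_\omega$, $x_\omega$ and the $N_0^2$ coefficients. By Chevalley's theorem, it is determined by the zero pattern of a finite list of polynomials that depends only on $R,p,m$. So Lemma 1 applies with $N,L,c$ independent of $d$. By Proposition 4, if $s\ge Cd\log d$, then with probability at least $1-1/d$ every candidate other than $S$ rejects some observation.

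It remains to recover the columns from $S$. Since $A$ is injective, Lemma 2 shows that the point set of $S$ is $A\hat Z$, where

$$\hat Z=\{z\in\mathbb C^n:\phi(z)\in\operatorname{span}_{\mathbb C}\phi(\operatorname{supp}\mu)\}.$$

This set does not depend on $A$, and it has dimension at most $m-1$.

Fix $z$. The pairs $(z',P)\in\hat Z\times\mathbb C^{m\times n}$ with $z'\ne z$ and $P(z'-z)=0$ form a set of dimension at most $(m-1)+m(n-1)<mn$. So almost every real $P$ occurs in no such pair. By Fubini's theorem, for almost every $A$ and $\mu$-almost every $z$, no other point of $A\hat Z$ agrees with $Az$ on any pattern. Hence $x_j'=x_j$ for all $j$, almost surely on the event above. ∎

**Proof of Corollary 1.** Let $\kappa=\sum_a\deg Z_a$. Summing the Hilbert function bound over the components gives

$$R\le\kappa\binom{p+r}{r}<\frac{p+r+1}{r+1}\binom{p+r}{r}=M(r+1).$$

Now apply Theorem 1. ∎

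**Proof of Proposition 2.** By Fubini's theorem, for almost every $A$, Lemma 3 holds almost surely for every $z_j$. Let $X'$ be a completion of lifted rank at most $R$, and let $S'$ be its candidate. Each listed pattern satisfies $S_\omega\subset S'_\omega$, and hence (5).

Consider a column observed on $[m]$. For each $i>m$, apply Lemma 3 to the two listed patterns that contain $i$. It shows that coordinate $i$ is completed correctly. The lifts of these columns span $S$, so $S'=S$. The last paragraph of the proof of Theorem 2 now gives $X'=X$. ∎

**Proof of Theorem 3.** The lifts of an $r$-dimensional subspace $U$ span $\operatorname{Sym}^pU$, of dimension $h$. So $R\le Kh<M(m)$. By Theorem 2 with $w=1/K$, it suffices to show that the spaces $\operatorname{Sym}^pU_a$ are independent for $K$ generic $r$-dimensional subspaces of an $m$-dimensional space. This is a Zariski-open condition, so it may be checked over $\mathbb R$ or over $\mathbb C$.

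*Case 1.* This is the setting of the quadratic theorem of [3], and we include a direct proof of the rank statement. The hypothesis implies $m>2r$. We count tuples $(q,U_1,\dots,U_K)$ in which $q$ is a quadratic form on $\mathbb C^m$ that vanishes on every $U_a$.

Forms with a kernel of dimension $\nu$ make up a family of dimension $M(m)-\nu(\nu+1)/2$. Suppose that $q$ vanishes on $U$ and $\dim(U\cap\ker q)=t$. The image of $U$ modulo $\ker q$ is totally isotropic, so

$$e:=m-\nu-2(r-t)\ge0.$$

In the Grassmannian, such subspaces $U$ have codimension

$$t(m-\nu-r+t)+\frac{(r-t)(r-t+1)}2\ =\ h-\frac{t(t+1-2e)}2.$$

The first term on the left accounts for meeting the kernel, and the second for isotropy. We claim that

$$K\,t(t+1-2e)\le\nu(\nu+1).\tag{8}$$

We may assume that the left side is positive. Then $u=t-e$ lies in $[1,r]$, and

$$t(t+1-2e)\le u(u+1),\qquad\nu=m-2r+2u+e\ge m-2r+2u.$$

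The function

$$g(u)=(m-2r+2u)(m-2r+2u+1)-Ku(u+1)$$

is concave because $K\ge4$. Since $g(0)\ge0$ and $g(r)>0$, it is nonnegative on $[0,r]$. This proves (8).

By (8), for a form with kernel dimension $\nu$, each $U_a$ ranges over a set of codimension at least $h-\nu(\nu+1)/(2K)$. The tuples therefore have dimension at most $Kr(m-r)+M(m)-Kh$. So for generic $U_1,\dots,U_K$, the forms vanishing on all of them make up a space of dimension at most $M(m)-Kh$. This is the required independence.

*Case 2.* We use the stationarity argument of Taveira Blomenhofer and Casarotti [16]. Let $U_0,U_1,\dots$ be independent uniformly random $r$-dimensional subspaces of $\mathbb R^m$, and put $L_a=\operatorname{Sym}^pU_a$. The dimension $c_k$ of $L_0\cap(L_1+\dots+L_k)$ is almost surely constant. It is nondecreasing in $k$ and at most $h$.

Suppose that $0<c_k=c_{k+1}$. Almost surely, the intersection is unchanged when we add $L_{k+1}$ to the sum and then delete $L_1$. After $k$ such exchanges, we find that it is the same for two independent $k$-tuples. It is thus almost surely a function $F(U_0)$ of $U_0$ alone.

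Fix $g\in GL_m(\mathbb R)$. Applying $g$ to some or all of the $U_a$ preserves null sets. So, almost surely,

$$g\,F(U_0)=F(gU_0)\subset L_1+\dots+L_k.$$

Let $g$ range over a countable dense set. Then $L_1+\dots+L_k$ contains a nonzero $GL_m$-invariant subspace of $\operatorname{Sym}^p\mathbb R^m$. This representation is irreducible, so $kh\ge M(m)$.

If $L_1,\dots,L_K$ were dependent, then $c_{K-1}\ge1$. We have $kh<M(m)$ for all $k<K+h$, so the sequence would increase strictly on this range. This gives $c_{K-1+h}\ge h+1$, a contradiction. ∎
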